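# On the Power of Unbounded Precision in Recurrent Neural Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent neural language model (RLM) with rational weights can operate on numbers of $\Theta(n)$ bits at its $n$th step. Its first $n$ steps therefore appear to hide $n^2$ steps of a Turing machine. We show that they do not. Every rational recurrent network with piecewise affine activations can be simulated exactly and online by a multitape Turing machine in time $O(n\log^2 n)$. Every such RLM can be sampled exactly within the same expected time. With the classical linear-time simulation in the other direction, this determines the power of time-bounded RLMs up to a polylogarithmic factor. It also yields a fine time hierarchy and an unconditional, nearly quadratic lower bound on chain-of-thought length. Some overhead is unavoidable: we give a real-time RLM with two neurons whose next-symbol probabilities take $\Omega(n\log n)$ time to approximate online, even to constant accuracy on its own text. The two bounds differ only by the per-bit cost of integer multiplication.

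## 1 Introduction

A **recurrent neural language model** (RLM) summarizes a prefix in a vector of fixed dimension and reads the distribution of the next symbol off that vector. With rational arithmetic, one neuron can hold a stack, and a recurrent neural network (RNN) can simulate a Turing machine with constant slowdown (Siegelmann and Sontag, 1995). Nowak et al. (2023) carried this over to distributions over strings. They placed real-time RLMs above real-time deterministic probabilistic Turing machines (PTMs) and below unrestricted PTMs, and their first open question asks where exactly RLMs lie. We address the quantitative form of that question: how much classical computation is one step of an RLM worth?

Later work has mostly added to what RLMs are known to simulate. They represent non-deterministic probabilistic finite-state automata (Svete et al., 2024) and, with a chain of thought, all PTMs (Nowak et al., 2024). In the other direction, Merrill et al. (2026) record that rational RNNs can be simulated in polynomial time. To our knowledge, the best general bound is the quadratic one obtained by carrying out the arithmetic. There is a reason to expect it to be tight: a step can change every digit of the state, and after cancellation any digit can decide whether a neuron saturates.

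We show that a step is instead worth **between $\log n$ and $\log^2 n$** steps of an online Turing machine. Figure 1 summarizes the results. Le et al. (2026) ask for a near-linear simulation and a polylogarithmic hierarchy for transformers with a chain of thought. We obtain both for RLMs.

| Simulating $n$ steps | Previously | Here |
|---|---|---|
| RLM on a Turing machine, upper bound | $O(n^2)$ | $O(n\log^2 n)$ (Thms. 1, 2) |
| RLM on an online Turing machine, lower bound | $\Omega(n)$ | $\Omega(n\log n)$ (Thm. 4) |
| RNN on a random access machine, worst-case time per symbol | $\tilde O(n)$ | $(\log n)^{O(1)}$ (Thm. 3) |
| PTM on an RLM with silent symbols | $O(n)$ | recalled in Prop. 1 |

*Figure 1: Roadmap of the results. The network is fixed throughout.*

The closest precedent for the upper bound is the half-gcd algorithm (Schönhage, 1971), which predicts many Euclidean steps from leading digits. Bell and Schleimer (2025) adapt it to curves on surfaces, and so solve the word problem for mapping class groups in quasi-linear time. Both use the fact that heavy cancellation means progress. An RNN has no notion of progress and may cancel at every step. We use instead that the values of small integer linear forms at a fixed vector lie at only a bounded number of scales, a phenomenon that also underlies the decomposition of Frank and Tardos (1987). The division of time into dyadic blocks follows online multiplication (Fischer and Stockmeyer, 1974). The lower bound uses the overlap method (Cook and Aanderaa, 1969; Paterson et al., 1974), in the entropy form of Pătraşcu and Demaine (2006).

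## 2 Preliminaries

Logarithms are to base 2. Constants in $O(\cdot)$ may depend on the network.

### 2.1 Recurrent Neural Language Models

A map $F\colon\mathbb Q^D\to\mathbb Q^D$ is **piecewise affine** if there are finitely many rational affine functions, its **tests**, with the following property. On each set where the signs ($-$, $0$ or $+$) of all tests are constant, $F$ agrees with a rational affine map. Continuity is not required.

**Definition 1.** An **RNN** over a finite alphabet $\Sigma$ consists of $\mathbf h_0\in\mathbb Q^D$ and a piecewise affine map $F_y$ for each $y\in\Sigma$. Its states are $\mathbf h_t=F_{y_t}(\mathbf h_{t-1})$. It is **simple** if
$$F_y(\mathbf h)=f(\mathbf U\mathbf h+\mathbf V\mathbf r(y)+\mathbf b),\qquad f(z)=\min(1,\max(0,z)),$$
with rational weights and symbol embeddings $\mathbf r(y)$.

Simple RNNs are the model of Nowak et al. (2023). Piecewise affine maps are closed under composition, so Definition 1 also covers ReLU and Heaviside units, stacked layers, and transition matrices that depend on the symbol.

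**Definition 2.** An **RLM** is an RNN with a rational output matrix $\mathbf E$. It defines distributions over $\Sigma\cup\{\mathrm{EOS}\}$ by
$$p(\cdot\mid y_{<t})=\pi(\mathbf E\mathbf h_{t-1}).$$
Here $\pi$ is softmax or sparsemax, the Euclidean projection onto the simplex (Martins and Astudillo, 2016).

Some symbols may be declared **silent**. They are fed back to the network but erased from the output, and so form a chain of thought. An RLM without silent symbols is **real-time**.

### 2.2 Turing Machines

Our Turing machines have any fixed number of one-dimensional tapes. A **PTM** also has fair coins. An **online** machine works in rounds. In round $t$ it computes, writes an answer to a write-only tape, and then receives $y_t$ in its finite control. Its time $T(n)$ is the total number of steps in the first $n$ rounds.

Let $\mathsf M(n)$ bound the time to multiply $n$-bit integers. As usual, we assume that $\mathsf M(n)/n$ is non-decreasing and that $\mathsf M(2n)=O(\mathsf M(n))$. We may take $\mathsf M(n)=O(n\log n)$ (Harvey and van der Hoeven, 2021). Division takes time $O(\mathsf M(n))$ (Brent and Zimmermann, 2010).

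Printing all the hidden states would take quadratic time, so we need a compact way to report on them.

**Definition 3.** For $s\ge1$, an **$s$-estimate** of a real number $z$ is a number $\mu2^e$, given by binary integers $\mu$ and $e$, such that $|\mu|<2^{s+3}$ and $|\mu2^e-z|\le2^{-s}|z|$.

The error is relative. An estimate therefore has exactly the sign of $z$, however small $z$ is, and it is zero exactly when $z$ is. If $|u-z|\le2^{-s-1}|z|$, then truncating $u$ to its leading $s+3$ bits gives an $s$-estimate of $z$.

## 3 An Upper Bound

We first show that any number of questions about a fixed vector can be answered from boundedly many estimates (§3.1). We apply this at every time scale to simulate an RNN (§3.2). We then pass to language models (§3.3) and derive the consequences (§3.4).

### 3.1 Linear Forms Have Few Scales

A **form** is an integer row vector $\mathbf a\in\mathbb Z^d$. Its **height** is $\|\mathbf a\|_1$. The height of a matrix is the largest height of a row, and heights are submultiplicative.

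Fix $\mathbf x\in\mathbb R^d$ and an integer $\ell\ge1$. Let $\mathcal F$ be the set of non-zero forms of height at most $2^\ell$, and put $K=2^{d\ell}$. A determinant with rows in $\mathcal F$ is an integer of absolute value at most $K$. By Cramer's rule, for any basis $\mathbf b_1,\dots,\mathbf b_d\in\mathcal F$ of $\mathbb Q^d$ and any $\mathbf a\in\mathcal F$,
$$\mathbf a=\sum_i c_i\mathbf b_i\qquad\text{with } |c_i|\le K. \tag{1}$$

**Lemma 1.** There is a function $\operatorname{rk}\colon\mathcal F\to\{1,\dots,d\}$ such that $dK|\mathbf a\mathbf x|<|\mathbf b\mathbf x|$ implies $\operatorname{rk}\mathbf a<\operatorname{rk}\mathbf b$.

*Proof.* For $i=1,\dots,d$, choose $\mathbf g_i\in\mathcal F$ outside the span of $\mathbf g_1,\dots,\mathbf g_{i-1}$ so as to minimize $\lambda_i=|\mathbf g_i\mathbf x|$. This is possible because $\mathcal F$ is finite and contains the unit vectors. Then $\lambda_1\le\dots\le\lambda_d$.

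Let $\operatorname{rk}\mathbf a$ be the least $i$ such that $\mathbf a$ lies in the span of $\mathbf g_1,\dots,\mathbf g_i$. The choice of the $\mathbf g_i$ and (1) give
$$\lambda_{\operatorname{rk}\mathbf a}\le|\mathbf a\mathbf x|\le dK\lambda_{\operatorname{rk}\mathbf a}.$$
If $\operatorname{rk}\mathbf a\ge\operatorname{rk}\mathbf b$, it follows that $|\mathbf b\mathbf x|\le dK\lambda_{\operatorname{rk}\mathbf b}\le dK|\mathbf a\mathbf x|$. ∎

The function $\operatorname{rk}$ is used only in the analysis and is never computed.

**Lemma 2.** Let $s\ge1$ and $S=s+8d\ell$. Suppose an oracle returns an $S$-estimate of $\mathbf a\mathbf x$ for any $\mathbf a\in\mathcal F$. There is a deterministic procedure, a **cache**, with the following properties.

1. It answers each query $\mathbf a$ of height at most $2^\ell$ with an $s$-estimate of $\mathbf a\mathbf x$.
2. It makes at most $d^2$ oracle calls in total, however many queries it receives.
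3. Apart from these calls, a query takes time $O(\mathsf M(S)+\xi)$, where $\xi$ bounds the bit length of the exponents returned by the oracle.

*Proof.* The cache stores a basis $\mathbf b_1,\dots,\mathbf b_d\in\mathcal F$ and $S$-estimates $v_i$ of $\mathbf b_i\mathbf x$. At its first query it takes the unit vectors as the basis, which costs $d$ calls.

The query $\mathbf a=\mathbf 0$ has answer $0$. For any other query, compute the $c_i$ in (1) as quotients of determinants. Among the indices with $c_i\ne0$, let $m$ maximize $|v_i|$, and put $V=|v_m|$. If $V=0$, then $\mathbf a\mathbf x=0$ and we answer $0$.

Otherwise, compute a dyadic number $u$ within $2^{-S}V$ of $\sum_i c_iv_i$. To do so, take $e$ with $2^e\le V<2^{e+1}$ and round each term to a multiple of $2^{e-S-d}$. Negligible terms are recognized from their exponents, and the others need arithmetic on $O(S)$ bits.

Whenever $c_i\neq0$, we have $|v_i-\mathbf b_i\mathbf x|\le2^{1-S}V$. Put $\theta=1/(4dK)$. Since $48d^2K^2\le2^{8d\ell}$,
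$$|u-\mathbf a\mathbf x|\le3dK2^{-S}V\le2^{-s-2}\theta V. \tag{2}$$

*Case 1: $|u|\ge\theta V$.* By (2), $|u-\mathbf a\mathbf x|\le2^{-s-2}|u|\le2^{-s-1}|\mathbf a\mathbf x|$. We answer with the truncation of $u$.

*Case 2: $|u|<\theta V$.* We call the oracle on $\mathbf a$ and answer with the truncation of its reply. We also replace $\mathbf b_m$ by $\mathbf a$ and $v_m$ by the reply. The stored forms remain a basis because $c_m\ne0$. For the old $\mathbf b_m$ we have $V\le2|\mathbf b_m\mathbf x|$, so (2) gives
$$|\mathbf a\mathbf x|<2\theta V\le\frac{|\mathbf b_m\mathbf x|}{dK}.$$
By Lemma 1, the replacement decreases $\sum_i\operatorname{rk}\mathbf b_i$. This sum lies between $d$ and $d^2$, so Case 2 occurs at most $d^2-d$ times.

Each query uses a bounded number of operations on exponents and on integers of $O(S)$ bits, which gives the time bound. ∎

### 3.2 Simulating RNNs

**Theorem 1.** Fix an RNN and rational affine functions $\varphi_1,\dots,\varphi_r$ of its state. There is a deterministic online Turing machine that, given $s\ge1$, outputs $s$-estimates of all $\varphi_i(\mathbf h_{t-1})$ in round $t$. On every input and for all $n\geq 2$,
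$$T(n)=O\big(\mathsf M(n)\log n+n\,\mathsf M(s)\big).$$
In particular, the exact activation patterns of the first $n$ steps are computed in time $O(n\log^2n)$.

*Proof.* **Linearization.** Let $d=D+1$. Let $c$ be a positive common denominator of $\mathbf h_0$ and of the coefficients of all affine pieces, tests and $\varphi_i$. Put $\mathbf x_t=c^{t+1}(\mathbf h_t,1)^\top$. If step $t$ applies the piece $\mathbf h\mapsto\mathbf W\mathbf h+\mathbf w$, then
$$\mathbf x_t=\mathbf A_t\mathbf x_{t-1},\qquad \mathbf A_t=c\begin{pmatrix}\mathbf W&\mathbf w\\\mathbf 0&1\end{pmatrix}.$$
All $\mathbf x_t$ and $\mathbf A_t$ are integral, and the $\mathbf A_t$ come from a fixed finite set.

The value of a test or of a $\varphi_i$ at $\mathbf h_t$ is $\mathbf a\mathbf x_t/\mathbf a_0\mathbf x_t$, where $\mathbf a$ is a fixed form and $\mathbf a_0=(0,\dots,0,c)$. Dividing two $(s+3)$-estimates and truncating gives an $s$-estimate of this quotient. The signs of the tests, together with $y_{t+1}$, determine $\mathbf A_{t+1}$.

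It therefore suffices to produce, at each time $t$, $(s+3)$-estimates of $\mathbf a\mathbf x_t$ for a fixed finite list of forms. Choose an integer $w\ge1$ such that these forms and all the $\mathbf A_t$ have height at most $2^w$.

**A tower of caches.** Define
$$\ell_j=w2^j,\qquad s_0=s+3,\qquad s_{j+1}=s_j+8d\ell_j.$$
Then $s_j=O(s+2^j)$. At time $t$, let $J$ be the number of binary digits of $t$, with $J=0$ for $t=0$. Put $\tau_j=2^j\lfloor t/2^j\rfloor$, so that $\tau_0=t$ and $\tau_J=0$. Each **level** $j<J$ holds:

- a cache for $\mathbf x_{\tau_j}$ with parameters $\ell_j$ and $s_j$;
- the matrix $\mathbf L_j=\mathbf A_{\tau_j}\cdots\mathbf A_{\tau_{j+1}+1}$, which is the identity if digit $j$ of $t$ is zero.

Thus $\mathbf x_{\tau_j}=\mathbf L_j\mathbf x_{\tau_{j+1}}$, and $\mathbf L_j$ has height at most $2^{\ell_j}$. Level $J$ answers a query $\mathbf a$ by computing $\mathbf a\mathbf x_0$ exactly and truncating it to an $s_J$-estimate.

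When the cache at level $j$ calls its oracle on $\mathbf a$, we pass $\mathbf a\mathbf L_j$ to level $j+1$. This form has height at most $2^{2\ell_j}=2^{\ell_{j+1}}$, so it is a valid query. The reply is an $s_{j+1}$-estimate of $\mathbf a\mathbf L_j\mathbf x_{\tau_{j+1}}=\mathbf a\mathbf x_{\tau_j}$, as Lemma 2 requires. By downward induction on $j$, all answers are correct. Level $0$ supplies the estimates we need.

**Advancing time.** Suppose the binary expansion of $t$ ends in exactly $i$ ones. To move to time $t+1$:

1. Set $\mathbf L_i$ to $\mathbf A_{t+1}\mathbf L_0\cdots\mathbf L_{i-1}$, creating this level if $i=J$.
2. Reset $\mathbf L_0,\dots,\mathbf L_{i-1}$ to the identity.
3. Start empty caches at levels $0,\dots,i$.

For $j>i$, neither $\tau_j$ nor $\mathbf L_j$ changes, so those levels remain valid. Multiplying from left to right costs $\sum_{j\le i}O(\mathsf M(2^j))=O(\mathsf M(2^i))$. Each value of $i$ occurs at most $n/2^i$ times, so all these products together cost $O(\mathsf M(n)\log n)$.

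**Counting queries.** Up to time $n$, at most $n/2^j$ caches are created at level $j$. Each makes at most $d^2$ calls. Hence level $j+1$ receives at most $d^2n/2^j$ queries, while level $0$ receives $O(n)$.

Every quantity that a cache estimates is an integer of $O(n)$ bits, so exponents have $O(\log(n+s))$ bits. A query at level $j$, including any products $\mathbf a\mathbf L_j$, costs $O(\mathsf M(s+2^j)+\log n)$ at that level. The total is
$$\sum_{j\le\log n+1}O\!\left(\frac n{2^j}\big(\mathsf M(s+2^j)+\log n\big)\right)=O\big(n\,\mathsf M(s)+\mathsf M(n)\log n\big).$$
Indeed, the multiplication costs with $2^j\le s$ sum to $O(n\,\mathsf M(s))$, and each of the others is $O(\mathsf M(n))$.

**Tape layout.** Level $j$ is stored as one record of $O(s+2^j+\log n)$ bits, which includes digit $j$ of $t$ and any suspended query. The records lie on a stack with level $0$ on top. To call level $j+1$, we move record $j$ to a second stack, and we move it back on return. Arithmetic is done on separate tapes. Advancing time touches only records $0,\dots,i$. Record $j$ is therefore moved $O(n/2^j)$ times, which is within the bound above. ∎

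**Remark 1.** An addition machine has a finite control and finitely many integer registers, with addition, subtraction and comparison at unit cost (Floyd and Knuth, 1990). Its step is piecewise affine, so Theorem 1 applies to it. Such machines compute the gcd of two $n$-bit integers in $O(n)$ steps. The $O(\mathsf M(n)\log n)$ bound of the half-gcd algorithm is thus a special case of Theorem 1.

### 3.3 Simulating RLMs

**Theorem 2.** For every RLM, the following hold.

(a) For each fixed $c>0$, an online Turing machine with $T(n)=O(n\log^2n)$ outputs, in round $t$, the distribution $p(\cdot\mid y_{<t})$ to within $t^{-c}$ and the exact set of most probable symbols. For any fixed accuracy in place of $t^{-c}$, time $O(\mathsf M(n)\log n)$ suffices.

(b) A PTM, given any prompt, generates a continuation with exactly the distribution of the RLM. For all $n\ge 2$, it completes the first $n$ symbols in $O(n\log^2n)+Z$ steps. Here $n$ counts prompt symbols and silent symbols, and $Z$ is a single random variable with $\mathbb EZ=O(1)$.

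See Appendix A for the proof. Part (b) gives a weakly equivalent PTM in the terminology of Nowak et al. (2023). The converse is essentially known (Siegelmann and Sontag, 1995; Nowak et al., 2024). Appendix B recalls the construction in order to make its running time explicit.

**Proposition 1.** For every PTM with binary input $\boldsymbol w$, there is a simple sparsemax RLM with two silent symbols that, prompted with $\boldsymbol w\#$, has the same output distribution. It simulates a run of $N$ steps with $O(N+|\boldsymbol w|)$ symbols.

Thus RLMs with a chain of thought and PTMs generate the same distributions in the same time, up to a squared logarithmic factor.

The bounds so far are amortized. With random access, each individual round can also be made fast.

**Theorem 3.** In the setting of Theorem 1, a random access machine with logarithmic cost can output the exact signs of all $\varphi_i(\mathbf h_{t-1})$ while spending $(\log(t+2))^{O(1)}$ time in round $t$. The exponent may depend on $D$.

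See Appendix C for the proof. Taking the $\varphi_i$ to be the differences of logits gives exact greedy decoding with polylogarithmic delay.

### 3.4 Consequences for Chains of Thought

For $T(n)\ge n$, let $\mathrm{RLMTIME}(T)$ be the class of binary languages decided by some RLM as follows. Prompted with $\boldsymbol w\#$ and decoded greedily, with ties broken in a fixed order, the RLM emits $O(T(|\boldsymbol w|))$ silent symbols and then the correct answer.

**Corollary 1.**

1. $\mathrm{DTIME}(T)\subseteq\mathrm{RLMTIME}(T)\subseteq\mathrm{DTIME}(T\log^2T)$.
2. If $T'$ is time-constructible and $T\log^3T=o(T')$, then $\mathrm{RLMTIME}(T)\subsetneq\mathrm{RLMTIME}(T')$.
3. Some deterministic context-sensitive language is not in $\mathrm{RLMTIME}(n+n^2/\log^5n)$.

*Proof.* Part 1 follows from Proposition 1 and Theorem 2(a).

The time hierarchy theorem states that $\mathrm{DTIME}(t)\subsetneq\mathrm{DTIME}(T')$ if $T'$ is time-constructible and $t\log t=o(T')$ (Hennie and Stearns, 1966). Taking $t=T\log^2T$ gives Part 2.

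Williams (2025) proves $\mathrm{DTIME}(t)\subseteq\mathrm{DSPACE}(\sqrt{t\log t})$ for $t(n)\ge n$. With Part 1, this puts the class in Part 3 inside $\mathrm{DSPACE}(n/\log n)$. By the space hierarchy theorem, the latter is a proper subclass of $\mathrm{DSPACE}(n)$, the deterministic context-sensitive languages. ∎

With the quadratic simulation, the argument for Part 3 gives no superlinear bound.

## 4 A Lower Bound

One might hope to remove the overhead in Theorem 2 and identify real-time RLMs with real-time deterministic PTMs. We show that this fails even approximately, for a network that uses only two neurons.

### 4.1 A Two-neuron RLM

Let $Q=2^{12}$ and $\beta=6145/Q=3/2+1/Q$. The symbols are the pairs $y=(u,b)$ with $u\in\{0,\dots,Q-1\}$ and $b\in\{0,1\}$. Both neurons start at zero, and $g_t$ denotes their sum. The update is
$$\mathbf h_t=\big(f(v_t),f(-v_t)\big),\qquad v_t=\beta g_{t-1}+\frac{u_t}{4Q}-1. \tag{3}$$
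This is a simple RNN. By induction, $v_t\in[-1,1]$ and $g_t=|v_t|\in[0,1]$. The logit of $(u,b)$ is $b\,g_{t-1}$, the logit of EOS is $0$, and $\pi$ is softmax.

To obtain long texts, we sample $Y_1,Y_2,\dots$ with EOS suppressed. That is, $Y_t$ is drawn from the restriction $p_t$ of $p(\cdot\mid Y_{<t})$ to $\Sigma$, renormalized. We write TV for total variation distance.

**Theorem 4.** Consider any online PTM that receives $Y_1,Y_2,\dots$ and outputs a rational distribution $q_t$ over $\Sigma$ in round $t$. There is a $c>0$ such that, for all sufficiently large $n$,
$$\frac1n\sum_{t=1}^n\mathbb E\,\mathrm{TV}(p_t,q_t)\le10^{-4}\quad\Longrightarrow\quad\mathbb E\,T(n)\ge c\,n\log n.$$

*Rough idea.* Because $\beta$ has denominator $Q$, a block of $k$ symbols leaves about $12k$ bits in the state. Because $\beta>1$, those bits reach the leading digits within the next $24k$ steps. A good predictor must therefore carry $\Omega(k)$ bits from the first block to the second. This holds at $\Omega(\log n)$ scales $k$, and different scales are paid for by different visits to tape cells. Appendix D gives the full proof.

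### 4.2 Real-time Deterministic PTMs

In a real-time deterministic PTM in the sense of Nowak et al. (2023), the emitted symbol determines the transition. Its next-symbol distribution can therefore be computed online in constant time per round. After a prefix that it cannot continue, we may answer arbitrarily.

**Corollary 2.** Every online PTM with $\mathbb E\,T(n)=o(n\log n)$ has average total variation error above $10^{-4}$ on the RLM (3), for all large $n$. Its expected log-loss exceeds that of the RLM by $\Omega(n)$. This applies in particular to real-time deterministic PTMs with any number of tapes.

*Proof.* The first claim is the contrapositive of Theorem 4. The excess log-loss is $\sum_t\mathbb E\,\mathrm{KL}(p_t\|q_t)$. By the inequalities of Pinsker and Jensen, it is at least $2\cdot10^{-8}n$ nats. ∎

By Theorems 2(a) and 4, online prediction of RLMs to a small fixed accuracy takes time between $\Omega(n\log n)$ and $O(\mathsf M(n)\log n)$ for the hardest networks. Any asymptotically larger lower bound would prove that multitape Turing machines cannot multiply integers in linear time.

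## 5 Open Questions

Our upper bound depends on the fact that, along a fixed activation pattern, $k$ steps compose to a matrix with entries of $O(k)$ bits. Multiplicative gates destroy this property.

**Question 1.** Can $n$ steps of a fixed LSTM or GRU be approximated to constant accuracy in time $n^{1+o(1)}$?

Theorem 4 concerns machines that receive a text symbol by symbol. A generator may instead choose its future symbols in advance.

**Question 2.** Can every real-time RLM be sampled by a PTM in expected linear time?

## 6 Discussion and Conclusion

Unbounded precision is what makes a finite RNN Turing complete, because it supplies unbounded memory. We have shown that it supplies almost no speed. Although the network acts on all digits of its state at once, its behavior over any $k$ steps can be recovered from boundedly many estimates, each with $O(k)$ significant bits. Time lower bounds for Turing machines therefore transfer to RLMs with only a polylogarithmic loss and with no assumption on precision. The remaining speedup is real: two neurons already gain a logarithmic factor over every online Turing machine.

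## Limitations

We answer the question of Nowak et al. (2023) up to polylogarithmic factors in time. We do not give a classical machine whose distributions are exactly those of real-time RLMs, and the converse simulation uses silent symbols. Our machines have several work tapes, whereas theirs have one. The upper bound does not cover smooth activations, layer normalization, or products of state-dependent quantities. The network in §4 is chaotic, and the lower bound concerns its exact semantics rather than a floating-point implementation.

## Ethics Statement

This work is theoretical, and we foresee no ethical concerns.

## Appendix A: Proof of Theorem 2

**From estimates to probabilities.** Apply Theorem 1 to all pairwise differences of logits. Their signs identify the largest logits, and hence the most probable symbols. We also obtain an $s$-estimate $\tilde z_y$ of each $z_y\le0$, the logit of $y$ minus the largest logit. Both projections are invariant under this shift.

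For softmax,
$$|e^{\tilde z_y}-e^{z_y}|\le2^{-s}|z_y|e^{z_y/2}\le2^{-s},$$
and the normalizer is at least $1$. We replace $e^{\tilde z_y}$ by zero if $\tilde z_y<-s$. Otherwise we compute it to within $2^{-s}$, for which time $O(s^2)$ suffices (Brent and Zimmermann, 2010, Ch. 4).

Sparsemax has coordinates $\max(z_y-\vartheta,0)$, where $\vartheta$ makes them sum to one. Since $\max_yz_y=0$, we have $\vartheta\ge-1$. Replacing $z_y$ by $\max(z_y,-1)$ therefore leaves the result unchanged. The clipped values of $z_y$ and $\tilde z_y$ differ by at most $2^{1-s}$, because both equal $-1$ when $z_y<-2$. Sparsemax is 1-Lipschitz in the Euclidean norm.

In both cases we obtain the distribution and its partial sums to within $O(2^{-s})$. The extra cost per round is $O(s^2+\log n)$.

**Part (a).** For fixed accuracy, take $s$ constant. For accuracy $t^{-c}$, work in phases $N/2<t\le N$, where $N$ is a power of two. In each phase, use $s=\Theta(\log N)$ with a sufficiently large constant. At the start of a phase, restart the simulation and replay the stored symbols. A phase costs $O(N\log^2N)$, and these costs sum to $O(n\log^2n)$.

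**Part (b).** Use the same phases, with $s\ge4\log N$. To sample $y_t$, take a uniform $W_t\in[0,1]$ whose bits are drawn on demand. Emit the symbol whose interval between consecutive partial sums contains $W_t$. The approximations and the first $s$ bits of $W_t$ certify this symbol unless $W_t$ is within $O(2^{-s})$ of a partial sum.

In that event, compute $\mathbf h_{t-1}$ exactly from the stored symbols, in time $O(t^2)$. Then retry with precisions $s'=2s,4s,\dots$. The attempt at precision $s'$ costs $O((t+s')^2)$ and is needed with probability $O(2^{-s'/2})$. The procedure stops almost surely and has exactly the required distribution.

Given any history, the expected extra cost in round $t$ is $O(N^{-4}N^2)=O(t^{-2})$. Let $Z$ be the sum of these extra costs over all rounds. Then $\mathbb EZ=O(1)$. ∎

## Appendix B: Proof of Proposition 1

Replace each tape by two binary stacks, at a constant slowdown. Following Siegelmann and Sontag (1995), store a stack $\gamma_1\gamma_2\cdots$, top first, as $z=\sum_i(2\gamma_i+1)4^{-i}$. Then $f(4z)$ indicates whether it is non-empty, and $f(4z-2)$ is its top bit. Pushing $\gamma$ gives $(z+2\gamma+1)/4$, and popping gives $4z-2\gamma_1-1$. A bit $g$ passes or blocks a value $v\in[0,1]$ through $f(v+g-1)$.

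One step of the machine, given its coin, is therefore computed by a feed-forward network of constant depth with activation $f$. Close this network into a cycle. Add a cyclic one-hot clock that holds all layers but one at zero through a large negative input.

In one clock phase, the output distribution is uniform over the two silent symbols, whose embeddings supply the coin. In another, it is concentrated on the symbol written by the machine, on a silent symbol if there is none, or on EOS once the machine has halted. In the remaining phases it is concentrated on a silent symbol. These distributions are linear functions of binary neurons, and sparsemax leaves them unchanged.

During the prompt the clock is off, and one further neuron pushes each input bit as it arrives. The symbol $\#$, which is never generated, starts the clock, sets the initial state, and copies this neuron to a stack. The machine then reverses that stack in $O(|\boldsymbol w|)$ steps. ∎

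## Appendix C: Proof of Theorem 3

Call $\mathbf x'$ an **$\ell$-surrogate** of $\mathbf x$ if $\mathbf a\mathbf x'$ and $\mathbf a\mathbf x$ have the same sign for all forms $\mathbf a$ of height at most $2^\ell$. The next lemma is the construction of Frank and Tardos (1987), run with fast lattice reduction. We use the following result of Eisenbrand and Rote (2001): in fixed dimension, a shortest non-zero vector of a lattice with an integer basis of bit size $m$ can be found in time $\mathsf M(m)(\log m)^{O(1)}$.

**Lemma 3.** Fix $d$. Given $\ell\ge2$ and $\mathbf x\in\mathbb Z^d$ with entries of $O(\ell)$ bits, an integer $\ell$-surrogate can be computed in time $\ell(\log\ell)^{O(1)}$. Its entries have at most $C_d\,\ell$ bits, where $C_d$ depends only on $d$.

*Proof.* If $\mathbf x=\mathbf 0$, return it. Otherwise let $X=\|\mathbf x\|_\infty$, $H=2^\ell$ and $\delta=1/(2(d+1)H)$. Consider the lattice
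$$\{(q\delta^{d+1},\,q\mathbf x/X-\mathbf v):q\in\mathbb Z,\ \mathbf v\in\mathbb Z^d\}.$$
After scaling, it has an integer basis of bit size $O(\ell)$. By Dirichlet's approximation theorem, it contains a non-zero vector with all coordinates at most $\delta$ in absolute value. A shortest non-zero vector therefore has length at most $1/(2H)$. For that vector $q\ne0$, so we may assume $0<q\le\delta^{-d-1}$.

Put $\mathbf r=q\mathbf x-X\mathbf v$. Then $\|\mathbf r\|_\infty\le X/(2H)$. If $x_i/X$ is an integer, then $r_i/X$ is an integer of absolute value below $1$, so $r_i=0$. Hence $\mathbf r$ has strictly smaller support than $\mathbf x$.

For $\mathbf a$ of height at most $H$, we have $q\,\mathbf a\mathbf x=X\,\mathbf a\mathbf v+\mathbf a\mathbf r$ and $|\mathbf a\mathbf r|\le X/2$. So $\mathbf a\mathbf x$ has the sign of $\mathbf a\mathbf v$ if that is non-zero, and the sign of $\mathbf a\mathbf r$ otherwise. Recursively compute a surrogate $\mathbf r'$ of $\mathbf r$, and return
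$$(H\|\mathbf r'\|_\infty+1)\,\mathbf v+\mathbf r'.$$
This vector obeys the same sign rule. The recursion has depth at most $d$. Since $\|\mathbf v\|_\infty\le q+1$, each level adds $O(\ell)$ bits, with a constant depending only on $d$. ∎

*Proof of Theorem 3.* Take $\mathbf x_t$, $\mathbf A_t$ and $w$ from the proof of Theorem 1, and now put $\ell_j=w2^{j+2}$. For every $j\ge0$ and every multiple $\tau$ of $2^j$, we compute an $\ell_j$-surrogate $\mathbf z_{j,\tau}$ of $\mathbf x_\tau$ with $O(2^j)$ bits. Set $\mathbf z_{j,0}=\mathbf x_0$. For $\tau>0$, let
$$\alpha=\max\{0,\ 2^{j+1}(\lfloor\tau/2^{j+1}\rfloor-1)\}.$$
Then $0<\tau-\alpha<2^{j+2}$, and either $\alpha=0$ or $\alpha+2^{j+1}\le\tau$.

Job $(j,\tau)$ computes $\mathbf L=\mathbf A_\tau\cdots\mathbf A_{\alpha+1}$ by a balanced product tree. It then applies Lemma 3, with parameter $\ell_j$, to $\mathbf L\mathbf z_{j+1,\alpha}$. If $\mathbf a$ has height at most $2^{\ell_j}$, then $\mathbf a\mathbf L$ has height at most $2^{\ell_{j+1}}$. The result is therefore an $\ell_j$-surrogate of $\mathbf L\mathbf x_\alpha=\mathbf x_\tau$.

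The job takes $2^j(j+2)^{O(1)}$ steps, which we spread over the times $\tau,\dots,\tau+2^j-1$. Its input $\mathbf z_{j+1,\alpha}$ is ready, since either $\alpha=0$ or its job ended by time $\alpha+2^{j+1}-1<\tau$. Job $(0,t)$ ends at time $t$. It gives all the required signs at $\mathbf x_t$, and hence $\mathbf A_{t+1}$ once $y_{t+1}$ arrives.

At time $t\geq 1$, at most $\log t+1$ jobs are active, each with its own memory and each taking polylogarithmically many steps. All addresses have $O(\log(t+2))$ bits. ∎

## Appendix D: Proof of Theorem 4

We write $\operatorname{Ent}$ for Shannon entropy in bits. We may assume $\mathbb E\,T(n)\le n^2$. We give the machine a separate infinite sequence of coins for each round, which does not change its behavior in distribution.

Let $\Lambda(g)=e^g/(1+e^g)$. The text can be generated from independent uniform variables $u_t\in\{0,\dots,Q-1\}$ and $W_t\in[0,1]$, by setting $b_t=1$ exactly when $W_t<\Lambda(g_{t-1})$. The only property of $\Lambda$ that we use is $1/6\le\Lambda'\le1/3$ on $[0,1]$. Let $\sigma_t=1$ if $v_t\ge0$ and $\sigma_t=-1$ otherwise, so that $g_t=\sigma_tv_t$.

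A **block of scale $k$** is an interval of rounds $(a,a+25k]\subseteq(0,n]$, where $k$ is a power of $25$ and $a$ is a multiple of $25k$. Its **head** is $A=(a,a+k]$ and its **tail** is $B=(a+k,a+25k]$.

**Step 1: The signs reveal the head.** We claim that $g_a$, $(\sigma_t)_{t\in A\cup B}$ and $(u_t)_{t\in B}$ determine $(u_t)_{t\in A}$.

Suppose two trajectories agree on these data but differ on $(u_t)_{t\in A}$. By (3), their difference $\Delta_t=g_t-g'_t$ satisfies $\Delta_a=0$ and
$$\Delta_t=\sigma_t\left(\beta\Delta_{t-1}+\frac{u_t-u'_t}{4Q}\right).$$
Hence
$$4Q^k\Delta_{a+k}=\sum_{i=1}^k\pm(u_{a+i}-u'_{a+i})\,6145^{\,k-i}\,Q^{i-1}.$$
Let $i$ be the first index at which the inputs differ. The right side is non-zero modulo $Q^i$, because $6145$ is odd and $0<|u_{a+i}-u'_{a+i}|<Q$. So $|\Delta_{a+k}|\ge1/(4Q^k)$. Each round of the tail multiplies $|\Delta_t|$ by $\beta$, which gives
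$$|\Delta_{a+25k}|\ge\frac{(3/2)^{24k}}{4\cdot2^{12k}}=\frac{(9/8)^{12k}}4>1.$$
This is impossible, since both states lie in $[0,1]$.

**Step 2: A good predictor nearly knows the signs.** Let $\hat g_t\in[0,1]$ be the point at which $\Lambda$ is closest to the probability that $q_t$ assigns to $b=1$. Since $\Lambda'\ge1/6$,
$$e_t:=|\hat g_t-g_{t-1}|\le6\,\mathrm{TV}(p_t,q_t).$$
Guess $\sigma_t$ and $b_t$ from $u_t$ and $W_t$, using $\hat g_t$ in place of $g_{t-1}$. Let $C_t\in\{0,1\}^2$ record which of the two guesses are wrong.

The pair $(u_t,W_t)$ is independent of $(g_{t-1},\hat g_t)$. The guess of $\sigma_t$ is wrong only if $u_t/(4Q)$ lies in an interval of length $\beta e_t$. This has conditional probability at most $4\beta e_t+1/Q$. The guess of $b_t$ is wrong with conditional probability at most $e_t/3$. As $4\beta+1/3<7$,
$$\rho_t:=\Pr[C_t\ne00]\le42\,\mathbb E\,\mathrm{TV}(p_t,q_t)+1/Q.$$

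Entropy is at most cross-entropy. Comparing with the distribution that gives $00$ probability $1-1/Q$ and each other value probability $1/(3Q)$, we get $\operatorname{Ent}(C_t)\le2/Q+14\rho_t$. Under the hypothesis of the theorem,
$$\sum_{t\le n}\operatorname{Ent}(C_t)\le\left(\frac{16}Q+588\cdot10^{-4}\right)n\le0.07\,n. \tag{4}$$

**Step 3: Information passes through shared cells.** Fix a block. On each tape, the cells scanned during its head form an interval, and so do the cells scanned during its tail. We count the cell under a tape head at a boundary between rounds as scanned in both rounds. The **overlap** $\omega$ of the block is the total size, over all work tapes, of the intersections of these two intervals.

Let $\Gamma$ describe the following at the end of round $a+k$: the control state, the positions of the tape heads, and the endpoints and contents of these intersections. It has a prefix-free encoding of length $O(\omega+\log(T(n)+2))$. By Jensen's inequality,
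$$\operatorname{Ent}(\Gamma)\le C(\mathbb E\,\omega+\log n) \tag{5}$$
for a constant $C$ that depends only on the machine.

Let $R$ consist of all coins, all $W_t$, and all $u_t$ with $t\notin A$. We claim that $R$, $\Gamma$, $(\sigma_t)_{t\in A}$ and $(C_t)_{t\in B}$ determine $(u_t)_{t\in A}$.

First, $R$ determines $g_a$ and the configuration of the machine after round $a$. Overwrite that configuration with the data in $\Gamma$. The result agrees with the true configuration after round $a+k$ on every cell scanned during the tail. Indeed, such a cell either is described by $\Gamma$ or was untouched during the head.

We can now run the machine through the tail. In round $t$ it outputs $q_t$. From $q_t$, $u_t$ and $W_t$ we form the two guesses, and $C_t$ corrects them to $\sigma_t$ and $b_t$. We then supply the true symbol $(u_t,b_t)$. This recovers all signs in the tail, and Step 1 proves the claim.

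The vector $(u_t)_{t\in A}$ has entropy $12k$ and is independent of $R$. The signs in the head have entropy at most $k$. Therefore
$$11k\le\operatorname{Ent}(\Gamma)+\sum_{t\in B}\operatorname{Ent}(C_t). \tag{6}$$

**Step 4: Summing over scales.** Take a scale $k\in[n^{1/3},n^{2/3}]$. For large $n$, it has at least $n/(50k)$ and at most $n^{2/3}$ blocks, and they are disjoint. Summing (6) over these blocks and using (4) and (5) gives
$$0.22\,n\le C\sum_{\text{blocks}}\mathbb E\,\omega+Cn^{2/3}\log n+0.07\,n.$$
The expected total overlap at this scale is thus at least $n/(10C)$ for large $n$. There are $\Omega(\log n)$ such scales.

Finally, call a pair (cell, round) a **visit** if the cell is scanned in that round. A machine with $\kappa$ work tapes makes at most $\kappa(T(n)+n)$ visits in $n$ rounds. Charge each cell in the overlap of a block to its first visit in the tail. The preceding visit to that cell lies in the head.

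The rounds of these two visits determine the block. In the 25-ary tree of aligned intervals, the head is the first child of the block and the tail is the union of the other children. The block is therefore the lowest common ancestor of the two rounds. So no visit is charged twice, and
$$\kappa\,\big(\mathbb E\,T(n)+n\big)\ge\sum_{\text{scales}}\ \sum_{\text{blocks}}\mathbb E\,\omega=\Omega(n\log n).\qquad∎$$

**Remark 2.** Theorem 4 also holds for a sparsemax RLM. Add a neuron with constant value $1$, and give $(u,1)$, $(u,0)$ and EOS the probabilities $(1+g)/(6Q)$, $(2-g)/(6Q)$ and $1/2$. Then $\Lambda(g)=(1+g)/3$, and the proof applies unchanged.
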